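# Stress scenario selection without elliptical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse stress testing asks for the most likely market move that produces a given loss. Glasserman, Kang and Kang estimate it by rescaling the average of the observed large-loss scenarios, and they justify this for elliptical distributions. We determine what the estimator achieves when that assumption is dropped. We consider linear portfolios of $d$ factors whose density satisfies a convexity condition and a decay condition, with index $\nu>2$, in the stress region. Multivariate $t$ and positive log-concave densities are included. Averaged over portfolios, the mean squared error in the direction of the estimated scenario is at most $9d^2/(\nu-2)$, at every sample size. For $\nu\ge3$, no method using at most $2^d$ large-loss observations improves on the order $\min(1,d^2/\nu)$, even for log-concave densities. The rescaled average is therefore minimax rate-optimal in this range. We also show that, for power-law tails whose convex contours have one reflection symmetry, the rescaling is exact for all portfolios only if the contours are ellipsoids.

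## 1. Introduction

A reverse stress test fixes a loss and looks for the most plausible way of incurring it. The answer is the mode of the market factors conditional on the loss. Modes are hard to estimate, and large losses are rare. Glasserman *et al.* (2015) get around both difficulties by estimating the conditional *mean*, with empirical likelihood (EL) confidence regions, and multiplying it by a scalar.

The estimation step is nonparametric, but the multiplication is not. It works because the conditional mean and the conditional mode of an elliptical distribution lie on the same ray. Market factors need not be elliptical, and the few extreme observations available give little means of checking. This leaves three questions. How wrong can the rescaled mean be? Could another method do better? When is it exactly right?

Our answer to the first two is a single rate. Let $d$ be the number of factors and let $\nu$ measure how fast their density decays in the stress region. For power laws, $\nu$ is the tail index. For light tails, it grows with the loss level. We measure error by the squared distance between the directions of the estimated and true scenarios, averaged over portfolios.

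- Under convexity and decay conditions alone, the rescaled sample mean has error at most $9d^2/(\nu-2)$ (Theorem 1). The bound holds at a finite loss level and needs no symmetry, smoothness or limiting tail shape.
- Every method has worst-case error at least a constant times $\min(1,d^2/\nu)$, as long as it sees at most $2^d$ large losses (Theorem 2).

So with $\nu\geq 3$ and samples of this size, reverse stress testing is uniformly consistent over our class if and only if $\nu/d^2\to\infty$. When it is, the estimator of Glasserman *et al.* attains the optimal rate. The threshold is $d^2$ even though the stress observations scatter around their own mean with squared angle of order at most $d/\nu$. The mode can lie far outside the cloud of data.

Our answer to the third question is partial. For power-law tails whose convex contours have one reflection symmetry, the rule is exact for all portfolios only in the elliptical case (Theorem 3). We have not been able to remove the reflection.

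Several authors have relaxed ellipticity. Von Schroeder *et al.* (2023) treat skew-elliptical models, and Zhou and Nolde (2024, 2025) use vine copulas and extreme value methods. Deo (2026) and Gupta and Deo (2026) characterize stress scenarios through limiting tail geometry. Koike and Hofert (2021) compare conditional modes with mean-based capital allocations. We know of no earlier distribution-free error bound for the rescaled mean, and of no minimax rate for this problem that is explicit in the dimension.

Our proofs draw on three known ideas. Second derivatives of risk measures are conditional covariances (Gourieroux *et al.* 2000). The log-density of a convex measure has small variance (Borell 1973, Nguyen 2014, Fradelizi *et al.* 2020). Lower bounds follow from testing many local alternatives, as in Assouad's method (Tsybakov 2009). Goyal and Rademacher (2009) prove a lower bound in this spirit for learning a whole convex body.

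Section 2 sets up the problem. Section 3 bounds the error of the conditional mean, section 4 shows that the bound is optimal, and section 5 treats exactness. All proofs are in the appendix.

## 2. Reverse stress testing without a parametric model

Let $\mathbf Z\in\mathbb R^d$, $d\ge2$, be the vector of factor changes, with density $f$. A portfolio is a vector $\mathbf c$ with $0<|\mathbf c|\le1$, and its loss is $\mathbf c^\top\mathbf Z$. Given a threshold $\ell>0$, the stress event is the half-space $H(\mathbf c)=\{\mathbf z:\mathbf c^\top\mathbf z\ge\ell\}$. The most likely loss scenario and the conditional mean are

$$\mathbf z^*(\mathbf c)=\operatorname*{argmax}_{\mathbf z\in H(\mathbf c)}f(\mathbf z),\qquad \bar{\mathbf z}(\mathbf c)=\mathbb E[\mathbf Z\mid \mathbf Z\in H(\mathbf c)].$$

As in Glasserman *et al.* (2015), the data are $n$ independent draws from the law of $\mathbf Z$ given the stress event. We write $\hat{\mathbf z}_n$ for their average.

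**DEFINITION 1** For $\nu>2$, the class $\mathcal F(\nu,\ell)$ consists of the positive continuous densities $f$ for which $V=f^{-1/(d+\nu)}$ satisfies:

(C) $V$ is convex on every half-space $\{\mathbf u^\top\mathbf z\ge\ell\}$ with $|\mathbf u|=1$;

(D) $V(\lambda\mathbf z)\ge\lambda V(\mathbf z)$ whenever $|\mathbf z|\ge\ell$ and $\lambda\ge1$.

Neither condition constrains the centre of the distribution. Table 1 gives examples. There $K$ is any convex body with the origin in its interior, and $\|\mathbf z\|_K=\inf\{s>0:\mathbf z\in sK\}$ is its gauge. The body need not be symmetric.

*Table 1. Members of $\mathcal F(\nu,\ell)$, provided the resulting $\nu$ exceeds 2.*

| Density | Admissible index |
|---|---|
| Proportional to $\Vert\mathbf z\Vert_K^{-(d+\nu_0)}$ for $\vert\mathbf z\vert\ge\ell$ | $\nu=\nu_0$ |
| Centred multivariate $t$ with $\nu_0$ degrees of freedom | any $\nu<\nu_0$, for large $\ell$ |
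| Proportional to $\exp(-b\Vert\mathbf z\Vert_K^\alpha)$, $\alpha,b>0$ | $d+\nu=\alpha b\min_{\vert\mathbf z\vert=\ell}\Vert\mathbf z\Vert_K^\alpha$ |
| Positive and log-concave | $d+\nu=\min_{\vert\mathbf z\vert\ge\ell}\log(f(\mathbf 0)/f(\mathbf z))$ |

The first three rows follow by differentiating the radial profile. For the last, $\varphi=-\log f$ is convex, so $\varphi(\lambda\mathbf z)-\varphi(\mathbf z)\ge(\lambda-1)(\varphi(\mathbf z)-\varphi(\mathbf 0))$.

Condition (D) puts $\mathbf z^*(\mathbf c)$ on the hyperplane $\mathbf c^\top\mathbf z=\ell$. Only its direction is unknown, so we measure error by

$$D(\mathbf x,\mathbf y)=\left|\frac{\mathbf x}{|\mathbf x|}-\frac{\mathbf y}{|\mathbf y|}\right|.$$

This does not depend on the scaling coefficient applied to $\hat{\mathbf z}_n$. It also controls relative error. If $\mathbf x$ is an estimate scaled onto the hyperplane, then computing the area of the triangle $\mathbf 0,\mathbf x,\mathbf z^*$ in two ways gives

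$$\frac{|\mathbf x-\mathbf z^*|}{|\mathbf z^*|}\le\frac{|\mathbf c||\mathbf x|}{\ell}\,D(\mathbf x,\mathbf z^*),$$

and the factor on the right is observable.

## 3. The error of the conditional mean

### 3.1. A distribution-free bound

No useful bound can hold for every portfolio. Take the first row of table 1 with $K=[-1,1]^2$, and let $\mathbf c$ be proportional to $(1,\epsilon)$. The most likely scenario has direction $(1,1)$ for every $\epsilon>0$. As $\epsilon\downarrow0$, the direction of the conditional mean tends to $(1,0)$, however large $\nu$ is. The next result shows that such portfolios are rare when $\nu$ is large.

**THEOREM 1** *Let $f\in\mathcal F(\nu,\ell)$. Let $\mathbf c$ be uniformly distributed on a ball of radius $\rho$ contained in the unit ball. Then $\mathbf z^*(\mathbf c)$ is almost surely unique, and for every $n\ge1$,*

$$\mathbb E\,D(\bar{\mathbf z},\mathbf z^*)^2\le\frac{4d^2}{\rho(\nu-2)},\qquad \mathbb E\,D(\hat{\mathbf z}_n,\bar{\mathbf z})^2\le\frac{2d}{\rho(\nu-2)}.\tag{1}$$

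*Consequently $\mathbb E\,D(\hat{\mathbf z}_n,\mathbf z^*)^2\le 9d^2/(\rho(\nu-2))$.*

With $\rho=1$, this describes a typical portfolio. With $\rho$ small, it describes a random perturbation of a given portfolio. The constants do not depend on how eccentric or skewed the contours of $f$ are.

The proof regards the direction of the conditional mean as a vector field on the space of portfolios. Its divergence dominates the conditional variance transverse to the mean. Because the field has unit length, its average divergence is at most $d/\rho$. We then raise $f$ to increasing powers, which carries the mean to the mode, and use this variance to bound the length of the path.

### 3.2. Light tails

For light-tailed elliptical distributions, Glasserman *et al.* (2015) show that the conditional mean and the most likely scenario are asymptotically equal. Their agreement in direction extends to all positive log-concave densities, apart from a small set of exceptions.

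**COROLLARY 1** *Let $f$ be positive and log-concave, and let $\epsilon>0$. For almost every unit vector $\mathbf c$, there is a set $E\subset[1,\infty)$ with $\int_E d\ell/\ell<\infty$ such that*

$$D(\bar{\mathbf z}(\mathbf c),\mathbf z^*(\mathbf c))\le\ell^{-1/2+\epsilon}\qquad\text{for all }\ell\in[1,\infty)\setminus E.$$

The contours of $f$ may change shape indefinitely as the loss level grows, and neither scenario need have a limiting direction.

## 4. No method does better

Let $\mathbf c$ be uniform on the unit ball, and define the minimax risk

$$\mathcal R(n,d,\nu)=\inf_{\tilde{\mathbf z}}\ \sup_{f\in\mathcal F(\nu,\ell)}\mathbb E\,D(\til{\mathbf z},\mathbf z^*(\mathbf c))^2 .$$

The infimum is over all nonzero estimators $\tilde{\mathbf z}$ based on $\mathbf c$ and the $n$ stress observations. They may depend on $\nu$ and $\ell$. By scaling, $\mathcal R$ does not depend on $\ell$.

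**THEOREM 2** *There is an absolute constant $c_0>0$ such that, for all $d\ge2$, $\nu>2$ and $n\ge1$,*

$$\mathcal R(n,d,\nu)\ge c_0\,n^{-4/(d-1)}\min(1,d^2/\nu).\tag{2}$$

*The bound still holds if the supremum is restricted to the power laws in the first row of table 1, or to the log-concave members of $\mathcal F(\nu,\ell)$. In particular, for $\nu\ge3$ and $n\le2^d$,*

$$2^{-8}c_0\min(1,d^2/\nu)\le\mathcal R(n,d,\nu)\le27\min(1,d^2/\nu),\tag{3}$$

*and $\hat{\mathbf z}_n$ satisfies the upper bound.*

The hard instances are nearly spherical. Their contours lie within one per cent of a sphere and carry many shallow corners. For a fixed fraction of portfolios, the most likely scenario sits at a corner, but the neighbourhood of that corner has exponentially small probability under stress. Cutting the corner off moves the scenario and leaves almost no trace in the data.

Theorem 2 also shows that the first bound in (1) reflects real bias. Take $n=1$ and $\nu\ge d^2$, with $d$ above an absolute constant. The second bound in (1) is then too small to account for (2). Hence the worst-case value of $\mathbb E\,D(\bar{\mathbf z},\mathbf z^*)^2$ is itself of order $d^2/\nu$. A confidence region for the conditional mean measures only sampling error, so it does not reveal this bias.

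We have not tried to optimize $c_0$, and the value given by the proof is very small. The content of (3) is its dependence on $d$ and $\nu$.

## 5. When the scaling is exact

With heavy tails, $\nu$ stays fixed as the loss level grows, and Theorem 1 does not make the bias vanish. It is natural to ask whether some larger family than the ellipsoids has no bias at all.

**THEOREM 3** *Let $\nu>2$, and let $f$ be proportional to $\|\mathbf z\|_K^{-(d+\nu)}$ for $|\mathbf z|\ge\ell$. Suppose that, in some linear coordinates, the convex body $K$ is invariant under a change of sign of one coordinate. If $\bar{\mathbf z}(\mathbf c)$ is a positive multiple of a most likely loss scenario for every portfolio $\mathbf c$, then $K$ is an ellipsoid centred at the origin.*

The symmetry holds if two factors are exchangeable, or if one factor is conditionally symmetric about zero given the others. The remaining factors can have any skewness.

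In any such model that is not elliptical, the mean and the mode point in different directions for an open set of portfolios. EL regions shrink to the mean as $n\to\infty$ (Owen 2001). For those portfolios, their coverage of the most likely scenario therefore tends to zero, whatever scaling coefficient is used.

In geometric terms, Theorem 3 classifies the bodies with a reflection symmetry that are dilates of their one-sided $L_\nu$ centroid body. For the two-sided operator, Reuter (2023) proves uniqueness near the ball, and Petty (1961) settles the planar case with exponent one. We apply a maximum principle to second derivatives, in the spirit of Brickell (1965), with an inequality of Cramér–Rao type in place of a differential equation.

## 6. Concluding remarks

Rescaling the average stress observation was proposed as a device for elliptical models. On average over linear portfolios, it is rate-optimal over a much larger class, unless more than $2^d$ large losses are available. The same result marks the limits of the approach: within that class, a vanishing worst-case error requires a decay index much larger than $d^2$. Tail indices of market returns do not grow with the number of factors. Guarantees for heavy-tailed data with many factors must therefore rest on further structure. Whether ellipticity is the only structure that makes the scaling exact, with no reflection assumed, is a question we leave open.

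## Appendix A. Proofs

We drop boldface and rescale $Z$ so that $\ell=1$. We write $B$ for the closed unit ball and $x\cdot y$ for the inner product.

### A.1. Preliminaries

The first lemma is the variance bound of Fradelizi *et al.* (2020).

**LEMMA 1** *Let $V$ be positive and convex on a convex set $H\subset\mathbb R^d$, and let $\beta>d$. If $Z$ has density proportional to $V^{-\beta}$ on $H$, then*

$$\operatorname{Var}(\log V(Z))\le\sum_{i=1}^d(\beta-i)^{-2}.$$

For $f\in\mathcal F(\nu,1)$, continuity and (D) give a constant $a>0$ such that

$$V(z)\ge a|z|,\qquad |z|\ge1.\tag{4}$$

**LEMMA 2** *For $f\in\mathcal F(\nu,1)$, the minimizer of $V$ on $H(c)$ is unique for almost every $c\in B$.*

*Proof* Let $v(c)=\min_{H(c)}V$ for $0<|c|<1$. By (4), minimizers exist and are locally uniformly bounded in $c$. By (D), they satisfy $c\cdot z=1$. By (C), $V$ is locally Lipschitz on $\{|z|>1\}$. If $z$ is a minimizer for $c$, then $v(c')\le V(z/(c'\cdot z))$ for $c'$ near $c$. Thus $v$ is locally Lipschitz, and so it is differentiable almost everywhere.

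Fix a point $c$ of differentiability and a minimizer $z$. Since $v(c')\le v(c)$ whenever $c'\cdot z\ge1$, the gradient $\nabla v(c)$ is a multiple of $z$. Condition (D) gives $v(c/\lambda)\ge\lambda v(c)$ for $\lambda\ge1$, so $c\cdot\nabla v(c)<0$. Hence $z=\nabla v(c)/(c\cdot\nabla v(c))$. □

**LEMMA 3** *Let $X$ be a $C^1$ vector field on $\{0<|c|<1\}$ with $|X|\le1$ and $\operatorname{div}X\ge0$. If $c$ is distributed as in Theorem 1, then $\mathbb E\operatorname{div}X(c)\le d/\rho$.*

*Proof* Apply the divergence theorem on a slightly smaller concentric ball, with a small ball about the origin removed. Since $d\ge2$, the flux through the small sphere tends to zero. Monotone convergence bounds $\mathbb E\operatorname{div}X$ by the ratio of surface area to volume, which is $d/\rho$. □

### A.2. Proofs of Theorem 1 and Corollary 1

For $\beta\ge d+\nu$ and $0<|c|<1$, put

$$P=\int_{H(c)}V^{-\beta}dz,\qquad A=\int_{H(c)}z\,V^{-\beta}dz,\qquad Q=\int_{H(c)}|z|\,V^{-\beta}dz.$$

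Let $\mathbb E_\beta$ denote expectation under the density $V^{-\beta}/P$ on $H(c)$. At $\beta=d+\nu$, this is the law of $Z$ under stress. Since $c\cdot A\ge P$, we have $|A|\ge P$.

In polar coordinates, $H(c)=\{s\theta:\ c\cdot\theta>0,\ s\ge R\}$, where $R=1/(c\cdot\theta)$. Define a measure on the unit sphere by

$$\Lambda(d\theta)=R^{d+2}\,V(R\theta)^{-\beta}\,\mathbf 1\{c\cdot\theta>0\}\,d\theta .$$

By (4), its density is bounded and tends to zero as $c\cdot\theta\downarrow0$. Since $\nabla_cR=-R^2\theta$, the functions $A$ and $Q$ are $C^1$ in $c$, with

$$\nabla_cA=\int\theta\theta^\top d\Lambda,\qquad\nabla_cQ=\int\theta\,d\Lambda.\tag{5}$$

Condition (D) gives $V(s\theta)^{-\beta}\le(R/s)^\beta V(R\theta)^{-\beta}$ for $s\ge R$. Integrating in $s$ shows that, for every function $q\ge0$ on the sphere,

$$\int q\,d\Lambda\ \ge\ (\beta-d-2)\,P\,\mathbb E_\beta\big[|Z|^2q(Z/|Z|)\big].\tag{6}$$

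*Bias.* Let $N_\beta=A/|A|$, and let $Z_\perp$ be the component of $Z$ orthogonal to $N_\beta$. Then $\mathbb E_\beta Z_\perp=0$. By (5) and (6),

$$\operatorname{div}N_\beta=\frac1{|A|}\int\big(1-(\theta\cdot N_\beta)^2\big)d\Lambda\ \ge\ (\beta-d-2)\frac P{|A|}\,\mathbb E_\beta|Z_\perp|^2.\tag{7}$$

Differentiating in $\beta$ instead gives

$$\partial_\beta N_\beta=-\frac P{|A|}\,\mathbb E_\beta\big[Z_\perp\big(\log V(Z)-\mathbb E_\beta\log V(Z)\big)\big].$$

We apply the Cauchy–Schwarz inequality, Lemma 1, (7) and $P\le|A|$ to obtain

$$|\partial_\beta N_\beta|^2\le\frac{P^2}{|A|^2}\,\mathbb E_\beta|Z_\perp|^2\,\frac d{(\beta-d)^2}\le\frac{d\,\operatorname{div}N_\beta}{(\beta-d-2)^3}.$$

By Lemma 3, the $L^2$ norm of $\partial_\beta N_\beta$ over $c$ is at most $d\rho^{-1/2}(\beta-d-2)^{-3/2}$.

Suppose $z^*(c)$ is unique, as it is almost surely by Lemma 2. Continuity of $V$ and (4) imply that $\mathbb E_\beta Z\to z^*(c)$ as $\beta\to\infty$. So $N_\beta$ runs from the direction of $\bar z$ to the direction of $z^*$. Minkowski's integral inequality gives

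$$\big(\mathbb E\,D(\bar z,z^*)^2\big)^{1/2}\le\frac d{\sqrt\rho}\int_{d+\nu}^\infty\frac{d\beta}{(\beta-d-2)^{3/2}}=\frac{2d}{\sqrt{\rho(\nu-2)}}.$$

*Sampling error.* Now take $\beta=d+\nu$ and $X=A/Q$, so that $|X|=|\bar z|/\mathbb E_\beta|Z|\le1$. By (5), and by (6) with $q=1$,

$$\operatorname{div}X=\frac1Q\int(1-\theta\cdot X)\,d\Lambda\ \ge\ (1-|X|)(\nu-2)\frac{\mathbb E_\beta|Z|^2}{\mathbb E_\beta|Z|}\ \ge\ (\nu-2)\big(\mathbb E_\beta|Z|-|\bar z|\big).$$

The sample mean lies in $H(c)$, so $|\hat z_n|\ge1$. Therefore

$$D(\hat z_n,\bar z)^2=\frac{2(|\hat z_n|-N_\beta\cdot\hat z_n)}{|\hat z_n|}\le2(|\hat z_n|-N_\beta\cdot\hat z_n).$$

Given $c$, the right side has expectation at most $2(\mathbb E_\beta|Z|-|\bar z|)\le2\operatorname{div}X/(\nu-2)$. Lemma 3 gives the second bound in (1). The last claim of the theorem follows from the triangle inequality, because $2d+\sqrt{2d}\le3d$. □

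*Proof of Corollary 1* A log-concave density satisfies $f(z)\le e^{b-a|z|}$ for some $a>0$ and $b$. By table 1, for all $\ell$ above some $\ell_0$ we have $f\in\mathcal F(\nu,\ell)$ with $\nu-2\ge a\ell/2$.

Write $D(u,\ell)$ for the bias at unit portfolio $u$ and level $\ell$. The bias at $(c,\ell)$ is $D(c/|c|,\ell/|c|)$. Theorem 1 with $\rho=1$ gives

$$\mathbb E\int_{\ell_0}^\infty D(c/|c|,\ell/|c|)^2\,\ell^{-2\epsilon}\,d\ell<\infty.$$

Hence $\int_1^\infty D(u,\ell)^2\ell^{-2\epsilon}d\ell<\infty$ for almost every $u$. On the set $E$ where $D(u,\ell)>\ell^{-1/2+\epsilon}$, the integrand exceeds $1/\ell$. We add to $E$ the null set of levels at which the mode is not unique. □

### A.3. A volume bound in typical directions

The lower bound uses the following fact: in most directions, a convex subset of the ball has no more volume near its top than the ball has, up to a factor $C^d$. Measure on the sphere is normalized to have total mass one.

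**LEMMA 4** *Let $K\subset B$ be a convex body with support function $h$, and let $\gamma,M>0$. Outside a set of unit vectors $u$ of measure at most $1/M$,*

$$J(u):=\int_Ke^{-\gamma(h(u)-u\cdot y)}dy\le\frac1\gamma\Big(\frac{2\pi eM}\gamma\Big)^{(d-1)/2}.$$

*Proof* Let $Y$ have density $e^{-\gamma(h(u)-u\cdot y)}/J(u)$ on $K$. Let $s^2(u)$ be the total variance of its projection on $u^\perp$. The spherical Laplacian of $u\mapsto\log\int_Ke^{\gamma u\cdot y}dy$ is

$$\gamma^2s^2(u)-(d-1)\gamma\,u\cdot\mathbb EY.$$

This integrates to zero over the sphere, so the average of $s^2$ is at most $(d-1)/\gamma$. By Markov's inequality, $s^2(u)\le M(d-1)/\gamma$ outside a set of measure $1/M$.

Put $m=\gamma\,\mathbb E[h(u)-u\cdot Y]$. The differential entropy of $Y$ is $\log J(u)+m$. It is at most the entropy of the nonnegative variable $h(u)-u\cdot Y$ plus that of the projection. Comparing these with an exponential and a Gaussian distribution gives

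$$\log J(u)+m\le1+\log\frac m\gamma+\frac{d-1}2\log\frac{2\pi e\,s^2(u)}{d-1}.$$

The claim follows from $1+\log m\le m$. □

### A.4. Proof of Theorem 2

Set

$$t=d+\nu,\qquad w=\tfrac1{10}\min(1,d/\sqrt\nu),\qquad r=\cos w,\qquad\delta=\frac{1-r}{2d}.$$

Then $r\ge0.995$ and $w^2/3\le1-r\le w^2/2$. Also $tw^2\le(d^2+d)/100$, so

$$t\delta\le(d+1)/400.\tag{8}$$

Below, $C$ and $C_0$ are absolute constants.

*Step 1: placing the corners.* Let $p(s)$ be the measure of the spherical cap $\{u:u\cdot v>s\}$, where $|v|=1$. Up to a factor depending only on $d$,

$$p(s)=(1-s)^{(d-1)/2}\int_0^1\big[y\,(2-(1-s)y)\big]^{(d-3)/2}dy.$$

Hence

$$\frac{p(r+\delta)}{p(r)}\le\Big(1-\frac1{2d}\Big)^{(d-1)/2}(1+\delta)^{d/2}\le e^{-1/8+(1-r)/4}<0.9.$$

Eight disjoint caps of angular radius $w$ fit along a great circle, so $p(r)\le1/8$. Thus $m=\lfloor1/(4p(r))\rfloor$ satisfies $1/8\le mp(r)\le1/4$.

Draw $u,v_1,\dots,v_m$ independently and uniformly from the sphere. For each $i$, consider the event

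$$r<u\cdot v_i\le r+\delta,\qquad u\cdot v_j\le r\ \text{ and }\ v_i\cdot v_j\le r\quad\text{for all }j\ne i.$$

These events are disjoint, and each has probability at least $0.1\,p(r)(1-2mp(r))$. Their union has probability at least $1/160$. Fix points $v_i$ for which the union has conditional probability at least $1/160$. Let $T$ consist of those $v_i$ with $v_i\cdot v_j\le r$ for all $j\ne i$.

Then distinct points of $T$ have inner product at most $r$. Moreover, for all $u$ in a set $G$ of measure at least $1/160$, exactly one $v\in T$ has $u\cdot v>r$, and this $v$ has $u\cdot v\le r+\delta$.

*Step 2: the alternatives.* Let $K=\operatorname{conv}(rB\cup T)$. For $\eta\in(0,1/4]$, to be chosen later, put $\tau=\eta(1-r)$. For $\sigma\in\{0,1\}^T$, define

$$K_\sigma=\{x\in K:\ x\cdot v\le1-\tau\text{ for all }v\text{ with }\sigma_v=1\}.$$

Then $rB\subset K_\sigma\subset B$. Let $f_\sigma$ be proportional to $g(\|z\|_{K_\sigma})$, where

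$$g(s)=\max(s,1)^{-t}\qquad\text{or}\qquad g(s)=e^{-ts}.$$

Since $\|z\|_{K_\sigma}\ge|z|$, both choices give members of $\mathcal F(\nu,1)$. The first is a power law and the second is log-concave. With $u=c/|c|$, the direction of $z^*(c)$ is that of the maximizer of $u\cdot x$ over $K_\sigma$.

Apply Lemma 4 to $K$ with $\gamma=\eta t$ and $M=320$. Let $G'$ be the part of $G$ on which its conclusion holds, so that $G'$ has measure at least $1/320$.

Until the last step, fix $c$ with $|c|\ge1/2$ and $u\in G'$. Let $v$ be the corner associated with $u$, and put $h=u\cdot v=\max_Ku\cdot x$. Fix all coordinates of $\sigma$ except $\sigma_v$. Write $K^0$ and $K^1$ for the bodies with $\sigma_v=0$ and $\sigma_v=1$.

*Step 3: the scenarios are separated.* The maximizer over $K^0$ is $v$. Let $x$ be a maximizer over $K^1$, and put $\lambda=\tau/(1-rh)\le\eta$. The point $x'=v+\lambda(ru-v)$ lies in $K^0$ and has $x'\cdot v=1-\tau$, so it lies in $K^1$. Therefore

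$$u\cdot x\ge u\cdot x'\ge h-\eta\delta\ge h-\tau/4.$$

Write $x=av+b$ with $b\perp v$. Then $a\le1-\tau$. The component of $u$ orthogonal to $v$ has length at most $w$, so $u\cdot x\le(1-\tau)h+w|b|$. It follows that $w|b|\ge\tau(h-1/4)\ge\tau/2$, and hence

$$D(x,v)\ge\frac{|b|}{|x|}\ge\frac\tau{2w}\ge\frac{\eta w}6.\tag{9}$$

*Step 4: the stress distributions are close.* Write $g(\|z\|_{K^j})=\int_0^\infty\mathbf 1\{z\in sK^j\}(-g'(s))\,ds$ and substitute $z=sx$. This represents a stress observation as $SX$, where $X$ has density proportional to $k(c\cdot x)$ on $K^j$, with

$$k(a)=\int_{1/a}^\infty s^d(-g'(s))\,ds\quad(a>0),\qquad k(a)=0\quad(a\le0).$$

The law of $S$ given $X$ is the same for $j=0$ and $j=1$. So the total variation distance $\varepsilon$ between the two stress distributions satisfies

$$\varepsilon\le\int_{K^0\setminus K^1}k(c\cdot x)\,dx\Big/\int_{rB}k(c\cdot x)\,dx.\tag{10}$$

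Put $a_0=|c|h\in[1/3,1]$. For both choices of $g$,

$$\frac{k(\lambda a_0)}{k(a_0)}\le\lambda^{\nu-1}\ \ (0<\lambda\le1),\qquad\frac{k(\lambda a_0)}{k(a_0)}\ge\lambda^{6t}\ \ (\tfrac12\le\lambda\le1).\tag{11}$$

For the power law, the ratio equals $\lambda^\nu$. For the exponential, rescaling $s$ bounds it above by $\lambda^{-d-1}e^{-t(1/\lambda-1)}\le\lambda^{\nu-1}$. Translating $s$ bounds it below by $e^{-t(1/\lambda-1)/a_0}\ge\lambda^{6t}$.

For the numerator of (10), write a point of $K$ as $(1-\lambda)v+\lambda y$ with $y\in\operatorname{conv}(rB\cup(T\setminus\{v\}))$. Its inner product with $v$ is at most $1-\lambda(1-r)$. This forces $\lambda<\eta$ on $K^0\setminus K^1$, so

$$K^0\setminus K^1\subset v+\eta(K-v).$$

Using (11), $h\le1$ and $0\le h-u\cdot y\le2$, and then Lemma 4, we get

$$\int_{K^0\setminus K^1}\frac{k(c\cdot x)}{k(a_0)}dx\le\eta^d\int_Ke^{-\eta(\nu-1)(h-u\cdot y)}dy\le\eta^de^{2\eta(d+1)}J(u)\le C^d\eta^{(d-1)/2}t^{-(d+1)/2}.\tag{12}$$

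For the denominator, the inequality $\Gamma(a+b)\le(a+b)^b\Gamma(a)$ gives

$$\int_B(u\cdot y)_+^{6t}dy=\frac{\pi^{(d-1)/2}\,\Gamma((6t+1)/2)}{2\,\Gamma((6t+d+2)/2)}\ge\tfrac12(4t)^{-(d+1)/2}.$$

Under the density proportional to this integrand, $(u\cdot y)^2$ has mean $(6t+1)/(6t+d+2)\ge3/4$. So at least half of the integral comes from $\{(u\cdot y)^2\ge1/2\}$. On that set, $x=ry$ satisfies $1/2\le u\cdot x/h\le1$. By (11) and (8),

$$\int_{rB}\frac{k(c\cdot x)}{k(a_0)}dx\ge\tfrac14\,r^d\Big(\frac r{r+\delta}\Big)^{6t}(4t)^{-(d+1)/2}\ge C^{-d}t^{-(d+1)/2}.\tag{13}$$

This is the step that requires $w$ to be at most of order $d/\sqrt\nu$.

Since $d\le2(d-1)$, (10), (12) and (13) give $\varepsilon\le(C_0\eta)^{(d-1)/2}$, where we may take $C_0\ge4$. Choose

$$\eta=C_0^{-1}(2n)^{-2/(d-1)}.$$

The two laws of the whole sample are then within $n\varepsilon\le1/2$ in total variation.

*Step 5: averaging.* Let $\Delta=\eta w/6$. By (9), the squared errors of any estimate under the two alternatives sum to at least $\Delta^2/2$. Integrate against the minimum of the two sample densities, which has mass at least $1/2$. The average of the two risks is then at least $\Delta^2/8$.

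Now draw $\sigma$ uniformly from $\{0,1\}^T$, independently of $c$. The event $\{|c|\ge1/2,\ u\in G'\}$ has probability at least $(3/4)/320$. So some $f_\sigma$ has risk at least an absolute constant times $\eta^2w^2$. This proves (2) for both choices of $g$.

If $n\le2^d$, then $n^{-4/(d-1)}\ge2^{-8}$. The upper bound in (3) follows from Theorem 1, together with $D\le2$ and $\nu-2\ge\nu/3$. □

### A.5. Proof of Theorem 3

*Reduction.* Let $h$ be the support function of $K$, and put $F(u)=\int_K(u\cdot x)_+^\nu dx$. Polar coordinates show that $\bar z(c)$ is a positive multiple of $\nabla F(c)$. Wherever $h$ is differentiable, $z^*(c)$ is a positive multiple of $\nabla h(c)$. By the hypothesis and homogeneity, $\nabla\log F=\nu\nabla\log h$ almost everywhere. Hence

$$h(u)^\nu=\int_K(u\cdot x)_+^\nu\,d\mu,\tag{14}$$

where $\mu$ is a constant multiple of Lebesgue measure. This relation is preserved by linear changes of coordinates. We may therefore write $x=(y,s)\in\mathbb R^{d-1}\times\mathbb R$, with $K$ invariant under $s\mapsto-s$.

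For $u$ with $h(u)=1$, define a point and a measure on $K$ by

$$x_u=(y_u,s_u)=\nabla h(u)=\int_Kx\,(u\cdot x)_+^{\nu-1}d\mu,\qquad d\omega_u=(\nu-1)(u\cdot x)_+^{\nu-2}d\mu .$$

If $u$ moves in $\{h=1\}$ with velocity $b\ne0$, then $x_u$ moves with velocity $\xi=\int x\,(b\cdot x)\,d\omega_u$, and

$$b\cdot\xi=\int(b\cdot x)^2d\omega_u>0.\tag{15}$$

Thus $h$ is $C^2$ with nondegenerate tangential Hessian, and $\partial K$ is $C^2$ with positive curvature. Every nonzero $\xi\perp u$ arises from some such $b$.

Write $K=\{|s|\le l(y)\}$, and let $\Omega$ be the interior of its projection. The function $l$ is concave and $C^2$ on $\Omega$, and it vanishes on $\partial\Omega$. Put

$$\Psi(y,s)=\tfrac12\big(s^2-l(y)^2\big),\qquad\alpha(u)=\int(-\Psi)\,d\omega_u>0.$$

Integration by parts in $s$ gives $s_u=\alpha(u)u_d$. When $u_d\ne0$, the vector $\nabla\Psi(x_u)$ is parallel to $u$ and has last coordinate $s_u$. Therefore

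$$\nabla\Psi(x_u)=\alpha(u)\,u.\tag{16}$$

In particular, $l\nabla l$ is bounded on $\Omega$.

*A mean value inequality.* Fix a nonzero $e\in\mathbb R^{d-1}$, and let

$$W(y)=\partial_e^2\Psi=-l\,\partial_e^2l-(\partial_el)^2.$$

The product $\Psi W$ is integrable on $K$. Indeed, $\Psi(\partial_el)^2$ is bounded. Also $-\partial_e^2l\ge0$, and $\int_\Omega l^4(-\partial_e^2l)=4\int_\Omega l^3(\partial_el)^2<\infty$.

For $u_d\ne0$, take the vector $\xi=(e,\xi_d)$ orthogonal to $u$, and the corresponding $b$. Differentiating (16) and taking the inner product with $\xi$ gives

$$\partial_\xi^2\Psi(x_u)=\alpha\,b\cdot\xi.$$

The density of $\omega_u$ is constant along chords of $K$ parallel to $\xi$, and $\Psi$ vanishes at their ends. Integrating by parts along these chords,

$$\int(b\cdot x)\,\partial_\xi\Psi\,d\omega_u=\alpha\,b\cdot\xi,\qquad\int(\partial_\xi\Psi)^2d\omega_u=\int(-\Psi)\,\partial_\xi^2\Psi\,d\omega_u.$$

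The Cauchy–Schwarz inequality and (15) now give

$$\partial_\xi^2\Psi(x_u)\le\frac1{\alpha}\int(-\Psi)\,\partial_\xi^2\Psi\,d\omega_u.$$

Since $\partial_\xi^2\Psi=\xi_d^2+W$, the constant $\xi_d^2$ cancels, leaving

$$W(y_u)\le\overline W(u):=\frac1{\alpha(u)}\int W\,(-\Psi)\,d\omega_u.\tag{17}$$

The right side is an average of $W$ with positive weight on $\operatorname{int}K\cap\{u\cdot x>0\}$.

*Maximum principle.* By dominated convergence, $\overline W$ is continuous on the compact connected set $\{h=1\}$. Let $M$ be its maximum. Every point of $\Omega$ equals $y_u$ for some $u$ with $u_d\ne0$, so (17) gives $W\le M$ on $\Omega$.

Suppose $\overline W(u)=M$. Then $W=M$ on the projection of $\operatorname{int}K\cap\{u\cdot x>0\}$. This projection contains $y_{u'}$ for all $u'$ near $u$ with $u'_d\ne0$. By (17) and continuity, $\overline W=M$ in a neighbourhood of $u$. By connectedness, $\overline W\equiv M$, and hence $W\equiv M$.

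Since $e$ was arbitrary, $\Psi$ is a quadratic polynomial, and $K$ is an ellipsoid. Finally, (17) is now an equality. By the equality case of Cauchy–Schwarz, the affine function $\partial_\xi\Psi$ is a multiple of $b\cdot x$, so it vanishes at the origin. As $e$ and $u$ vary, the vectors $\xi$ span $\mathbb R^d$. Thus $\nabla\Psi(0)=0$, and the ellipsoid is centred at the origin. □
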